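# The Minimum Rank of Low-Rank Adaptation for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the rank that Low-Rank Adaptation (LoRA) needs to turn a frozen Transformer into an arbitrary smaller one. The architecture has skip connections, RMSNorm, rotary multi-head attention and SwiGLU layers. Besides the adapters, only one scalar gain per normalization layer is tuned. Let the frozen model have width $D$ and depth $L$, exceeding the target's width $d$ and depth $\ell$ by absolute constant factors. For almost every frozen model, rank-$R$ adapters approximate every target to arbitrary accuracy if and only if
$$L\,(D+Rd)\;\gtrsim\; d^2\ell .$$
Hence the minimum rank has a phase transition. Rank one suffices when $DL\gtrsim d^2\ell$, and otherwise the rank must be of order $d\ell/L$. The lower bound holds for every frozen model and almost every target, and it exceeds the parameter-counting bound by a factor of order $D/d$.

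## 1 Introduction

LoRA (Hu et al., 2022) specializes a pretrained model by learning a rank-$R$ correction to each frozen weight matrix. The ranks used in practice are tiny compared with the model's width.

Zeng & Lee (2024) asked how small the rank can be if the adapted model must reproduce a given target, and how the answer depends on width and depth. For generic Transformers of width $D$, they proved that rank $\lceil D/2\rceil$ suffices. At that rank an adapter has as many parameters as the matrix it modifies. Their theorem omits skip connections and normalization, and it requires the two models to have the same size. They left open both realistic architectures and models of different sizes. Thus their theory does not say whether a small rank can suffice for a Transformer, or what rank is necessary.

**Our Contributions.** We answer both questions for the LLaMA architecture (Touvron et al., 2023). Zeng and Lee tune all bias vectors along with the adapters. We tune $2L+1$ scalar gains instead.

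**Theorem 1 (Informal).** *Let $D\gtrsim d$ and $L\gtrsim\ell$. If $L(D+Rd)\gtrsim d^2\ell$, then almost every frozen Transformer can be adapted at rank $R$ to every target of width $d$ and depth $\ell$, at every accuracy and context length.*

For example, rank-one adapters on a model of width $D$ can run every Transformer of width about $\sqrt D$, with a constant-factor overhead in depth.

**Theorem 2 (Informal).** *If $L(D+Rd)\lesssim d^2\ell$, then for every frozen Transformer, almost every target is out of reach at rank $R$. This remains true if all biases and all row and column scalings are also tuned.*

The formal statements are Theorems 3 and 4, and Corollary 5 combines them:

| Frozen model | Minimum rank |
|---|---|
| $DL\gtrsim d^2\ell$ | $1$ |
| $DL\lesssim d^2\ell$ | $\Theta(d\ell/L)$ |

The adapters have order $RDL$ parameters, so parameter counting predicts a minimum rank of order $d^2\ell/(DL)$ that falls steadily with width. This prediction is wrong. Width changes the minimum rank by at most a constant factor until the threshold is reached, and then the rank drops to one.

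### 1.1 Related Works

**Expressive Power of LoRA.** For ReLU networks, Zeng & Lee (2024) obtain a sufficient rank of about $d\ell/L$, with no gain from extra width. Chen et al. (2026) trade rank for depth in fully connected networks whose matrices are a multiple of the identity plus a low-rank term. The first case of our Lemma 1 is a factorization of the kind used in those two papers. Conangla Planes (2026) bounds the error of low-rank updates within one attention layer. Jang et al. (2024) and Steele (2026) relate the rank to the size of a finite training set. We know of no earlier matching rank bounds for deep Transformers.

**Expressive Power of Other Adaptation Methods.** The closest result to our rank-one regime is due to Giannou et al. (2023). They show that tuning the normalization vectors of a random ReLU network reproduces any target when $DL\gtrsim d^2\ell$. Their width–depth trade-off uses purpose-built skip connections that deliver a different slice of the input to each layer. We take from them the idea of solving for a diagonal matrix placed between two generic matrices. A Transformer has a single residual stream, so solving for one slice disturbs all the others. Lemma 1 overcomes this.

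**Borrowed Techniques.** Extracting the identity and products from a smooth activation is standard (Kidger & Lyons, 2020). Akyürek et al. (2023) use large constants to neutralize normalization. Barbero et al. (2025) show that rotary encodings let a head attend to its own position. Transcendence degree is a classical tool for lower bounds (Bürgisser et al., 1997), and Lemma 7 is a standard fact about valued fields.

### 1.2 Notations

We write $\odot$ for the entrywise product, $e_j$ for a standard basis vector, $(u,v)$ for stacked vectors, and $[A,B]$ for matrices placed side by side. "Almost every" refers to Lebesgue measure. Such statements hold with probability one for weights drawn from any joint density, including an arbitrarily small Gaussian perturbation of a pretrained model.

## 2 Warm up: Linear Residual Models

Consider linear layers on $\mathbb R^{D'}$. Layer $l$ has frozen matrices $A_l\in\mathbb R^{F\times D'}$ and $B_l\in\mathbb R^{D'\times F}$, where $F\ge D'$. It may apply any matrix in
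$$\mathcal L_l=\{I+B_l\operatorname{diag}(a)A_l: a\in\mathbb R^F\}\ \cup\ \{I+\Delta:\operatorname{rank}\Delta\le R\}.$$
We will see that an adapted SwiGLU layer can approximate both types, and that the first type needs only rank one.

Suppose a signal enters through $E\in\mathbb R^{D'\times p}$ and is read by $P\in\mathbb R^{q\times D'}$. We say that layers $1,\dots,K$ **route** $E$ to $P$ if every $M\in\mathbb R^{q\times p}$ equals $PG_K\cdots G_1E$ for some $G_l\in\mathcal L_l$.

**Lemma 1.** *Let $E$ have full column rank, let $p+q\le D'$, and put $r=\lfloor D'/(p+q)\rfloor$. If*
$$K\ge\min\{\lceil q/R\rceil,\ 2\lceil q/r\rceil\},$$
*then for almost every choice of $P$ and $(A_l,B_l)_{l\le K}$, the layers route $E$ to $P$.*

*Proof Sketch.* For the first bound, split the required correction into pieces of rank $R$. For the second, use pairs of layers. The first layer of a pair moves the signal into the kernel of $r$ rows of the second layer. A tiny perturbation then shows those rows any $r$ linear functions of the signal, and the second layer amplifies them. The large moves do not depend on $M$, so the result is nearly affine in the perturbations. Brouwer's theorem gives an exact solution. ∎

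The full proof is in Appendix A. When $p$ and $q$ are of order $d$, an arbitrary linear map costs $O(1+d^2/(D'+Rd))$ layers.

## 3 Expressive Power of Transformer Networks with LoRA

### 3.1 Problem Setting

Fix a head size $\kappa$ and pairwise distinct orthogonal matrices $\Theta_1,\Theta_2,\ldots\in\mathbb R^{\kappa\times\kappa}$, such as the usual rotary encodings. For sequences $q,k,v$, the map $\operatorname{Attn}(q,k,v)$ splits each vector into heads of size $\kappa$. On each head, its output at position $i$ is
$$\sum_{j\le i}\operatorname{softmax}_{j\le i}\big(\langle\Theta_iq_i,\Theta_jk_j\rangle\big)\,v_j .$$

A Transformer of width $D$, a multiple of $\kappa$, has a feedforward width $F\in[D,4D]$ and a constant $\varepsilon>0$. Put
$$\mathrm N(x)=\frac{x}{\sqrt{\varepsilon+\|x\|^2}},\qquad \sigma(t)=\frac{t}{1+e^{-t}}.$$
Each of its $L$ blocks updates the residual stream $x$ by two sublayers:
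$$
\begin{aligned}
x&\leftarrow x+W_O\operatorname{Attn}(W_Qh,W_Kh,W_Vh), & h&=\gamma\,\mathrm N(x),\\
x&\leftarrow x+W_2\big(\sigma(W_1h)\odot W_3h\big), & h&=\gamma'\,\mathrm N(x).
\end{aligned}
$$
The attention matrices are $D\times D$, and $W_1,W_3,W_2^\top$ are $F\times D$. The output at each position is $W_{\rm out}\,\gamma''\mathrm N(x)\in\mathbb R^d$. Before adaptation all gains equal $1$. The usual dimension factors and frozen nonzero RMSNorm weights can be absorbed into the matrices.

We consider three models, with inputs $X=(X_1,\dots,X_n)\in(\mathbb R^d)^n$.

- The **target** $\bar f$ has width $d$, depth $\ell$, and its own constant $\bar\varepsilon$. Its stream starts at $X_i$.
- The **frozen model** $f_0$ has width $D>d$ and depth $L$. Its stream starts at the padded input $(1,X_i,0,\dots,0)$.
- An **adapted model** $f$ adds a matrix of rank at most $R$ to each weight matrix of $f_0$, and chooses the $2L+1$ scalar gains freely. All heads of a projection share one adapter.

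We say that $f_0$ **expresses $\bar f$ at rank $R$** if, for every $n$ and every compact $\mathcal X\subset(\mathbb R^d)^n$,
$$\inf_{f}\ \sup_{X\in\mathcal X}\|f(X)-\bar f(X)\|=0 .$$
Neither the rank nor the frozen model may change with the accuracy or with $n$.

Some scale has to be tunable. If $\gamma''=1$, all outputs lie within distance $\|W_{\rm out}\|_2$ of the column space of the output adapter. Then no rank below $d$ expresses the target $X\mapsto\lambda\,\mathrm N(X)$ for large $\lambda$. Tan et al. (2026) report a related effect of the output scale in experiments.

### 3.2 A Sufficient Rank

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $R\ge1$, $D\ge40d$, $L\ge C\ell$, and*
$$L(D+Rd)\ge Cd^2\ell .$$
*Then almost every frozen model expresses every target of width $d$ and depth $\ell$ at rank $R$.*

*Proof Sketch.* Rank-one adapters can write a huge constant into one coordinate of the stream. This makes normalization act linearly on the other coordinates, and lets further rank-one adapters act as biases. Lemma 1 then delivers arbitrary linear functions of the signal to $O(d)$ chosen neurons or head coordinates.

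Unwanted content in the stream is made negligible by writing each new result at a much larger scale. Unused heads are forced to attend to their own position. This makes them linear, so Lemma 1 can cancel their contribution. Each target block takes a constant number of such stages. ∎

The full proof is in Appendix B.

## 4 Limits of Transformer Networks with LoRA

For the lower bound we allow any $V$ tunable scalars in addition to the adapters. They may be gains, added biases, row or column scalings, or individual weight entries at fixed locations. Section 3.1 is the case $V=2L+1$.

**Theorem 4.** *Let $D>d\ge3$ and $d'=\lfloor d/2\rfloor$. Suppose that*
$$d'^2\ell>16RLd'+40DL+V. \tag{1}$$
*Then for every frozen model, almost every target of width $d$ and depth $\ell$ is not expressed at rank $R$. The error is bounded away from zero already on single-token inputs in $[-1,1]^d$. If $V\le 2L+1$, condition (1) holds whenever $400L(D+Rd)\le d^2\ell$.*

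*Proof Sketch.* At a fixed input, each derivative of the adapted model with respect to an adapter entry is a product of two numbers. One comes from a list of $O(RL)$ numbers, and the other from a list of $O(DL)$ numbers. So these derivatives span only $O(DL)$ dimensions over a field of transcendence degree $O(RL)$.

The target has $d'^2\ell$ derivatives that are products of algebraically independent forward and backward signals. Each unit of transcendence degree removes at most $d'$ of them from a linearly independent family. O-minimality and a valuation argument show that this comparison survives taking limits. ∎

The full proof is in Appendix C.

**Corollary 5.** *Let $d\ge3$, $D\ge40d$ and $L\ge C\ell$. Let $R^*$ be the least positive rank at which $f_0$ expresses every target of width $d$ and depth $\ell$. For almost every $f_0$,*
$$
R^*=1\ \text{ if } DL\ge Cd^2\ell,\qquad\quad
\frac{d\ell}{800L}\le R^*\le\Big\lceil\frac{Cd\ell}{L}\Big\rceil\ \text{ if } DL\le\frac{d^2\ell}{800}.
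$$

*Proof.* Theorem 3 gives both upper bounds. Theorem 4 gives $400L(D+R^*d)>d^2\ell$, which implies the lower bound. ∎

To interpret this, take $L=C\ell$ and $d$ large. At width $D=d^2$, rank one suffices, and the adapters have the same order of parameters as the target. At a width smaller by a constant factor, the rank must be of order $d$. The adapters then need order $d$ times as many parameters as the target.

## 5 Conclusions

The ability of LoRA to reproduce Transformers of width $d$ is governed by $L(D+Rd)$. Width and rank contribute additively, although the number of trainable parameters is proportional to their product.

The results have several limits.

- The constants are large and not optimized: the proof gives $C=250{,}000$. Theorem 3 therefore does not cover the equal-size case, where Zeng and Lee obtain exact equality for their simplified architecture.
- The constructed weights grow without bound as the error tends to zero. We make no claim about finite precision or training.
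- Theorem 4 gives a positive error but does not quantify it.
- We do not know the minimum rank when the hidden gains are frozen. The lower bound still applies there.

# Appendix

## A Proofs for Linear Residual Models

*Proof of Lemma 1.* Surplus layers can apply the identity, so we treat the two bounds on $K$ separately. We repeatedly use that a nonzero polynomial vanishes only on a null set.

**When $K=\lceil q/R\rceil$.** Almost every $P$ has full row rank. For a generic $H\in\mathbb R^{D'\times q}$, the matrix $PH$ is invertible and $[E,H]$ has full column rank. Replacing $H$ by $H(PH)^{-1}$ gives $PH=I$.

Choose $E^+$ with $E^+[E,H]=[I,0]$. Write $M-PE=\sum_{j\le K}M_j$ with $\operatorname{rank}M_j\le R$, and put $\Delta_j=HM_jE^+$. All products $\Delta_i\Delta_j$ vanish, so $P\prod_j(I+\Delta_j)E=M$.

**When $K=2J$, with $J=\lceil q/r\rceil$.** Write $q=r_1+\dots+r_J$ with $1\le r_j\le r$, and put $p_j=p+r_1+\dots+r_j$. Round $j$ uses layers $2j-1$ and $2j$. Let
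$$Z_j(a)=B_{2j-1}\operatorname{diag}(a)A_{2j-1}.$$
Let $C_j$ be the first $r_j$ columns of $B_{2j}$, and $Q_j$ the first $r_j$ rows of $A_{2j}$. Then $I+tC_jQ_j\in\mathcal L_{2j}$ for all $t$.

*Step 1: moves that do not depend on $M$.* Put $\Phi_0=E$. Suppose that $\Phi_{j-1}\in\mathbb R^{D'\times p_{j-1}}$ has full column rank and depends only on earlier rounds. Restrict $a$ to be supported on its first $r_jp_{j-1}\le D'\le F$ coordinates. We claim that for almost all weights of round $j$:

1. The map $a\mapsto Q_jZ_j(a)\Phi_{j-1}$ is a linear bijection onto $\mathbb R^{r_j\times p_{j-1}}$.
2. If $a_j$ is the solution of $Q_j(I+Z_j(a_j))\Phi_{j-1}=0$, then $\Phi_j:=[(I+Z_j(a_j))\Phi_{j-1},\ C_j]$ has full column rank.

These conditions say that certain rational functions of the weights are nonzero, so one example suffices. Since $p_j\le D'$, we can choose $Q_j$ of full row rank with $Q_j\Phi_{j-1}=0$, and $C_j$ such that $[\Phi_{j-1},C_j]$ has full column rank. The columns of $Q_jB_{2j-1}$ and the rows of $A_{2j-1}\Phi_{j-1}$ can then be prescribed freely. Choose them so that their first $r_jp_{j-1}$ outer products are the matrix units. This gives condition 1. It also gives $a_j=0$, hence condition 2.

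Write $\Phi_J=[\hat E,\hat C]$, where $\hat C$ has $q$ columns. For almost every $P$, the matrix $P\hat C$ is invertible.

*Step 2: perturbations.* Let $Y\in\mathbb R^{q\times p}$ have row blocks $Y_j\in\mathbb R^{r_j\times p}$. Let $b_j$ solve $Q_jZ_j(b_j)\Phi_{j-1}=[Y_j,0]$; it is linear in $Y$. For small $\eta>0$, put $\eta_j=\eta^{2^{J-j}}$ and let round $j$ apply
$$\Gamma_j=(I+\eta_j^{-1}C_jQ_j)\big(I+Z_j(a_j+\eta_jb_j)\big).$$
Uniformly for bounded $Y$, we have $\|\Gamma_j\|=O(\eta_j^{-1})$ and
$$\Gamma_j\Phi_{j-1}=\Phi_jS_j+O(\eta_j),\qquad S_j=\begin{bmatrix}I\\ [Y_j,0]\end{bmatrix}.$$
Since $\eta_j\prod_{i>j}\eta_i^{-1}=\eta$ and $S_J\cdots S_1=\begin{bmatrix}I\\ Y\end{bmatrix}$, telescoping gives
$$P\Gamma_J\cdots\Gamma_1E=P\hat E+P\hat CY+\mathrm{err}_\eta(Y).$$
Here $\mathrm{err}_\eta$ is continuous and is $O(\eta)$ uniformly on bounded sets.

*Step 3: an exact solution.* Put $Y^*=(P\hat C)^{-1}(M-P\hat E)$. For small $\eta$, the map $Y\mapsto Y^*-(P\hat C)^{-1}\mathrm{err}_\eta(Y)$ sends the closed unit ball around $Y^*$ into itself. By Brouwer's theorem it has a fixed point, and there $P\Gamma_J\cdots\Gamma_1E=M$. ∎

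## B Proofs for Transformer Approximation

Put $D'=D-1$ and $m=18d$. A superscript $\circ$ deletes the last stream coordinate. Thus it removes the last entry of a stream vector, the last column of a matrix that reads the stream, or the last row of a matrix that writes to it. For each block, $\mathcal L_l$ is defined with $A_l=W_1^\circ$ and $B_l=W_2^\circ$.

We name the following submatrices of block $l$.

- $E_l$ and $\bar E_l$ are the first $m$ and the first $m+1$ columns of $W_2$. For $l=0$, use the columns of $I_D$.
- $P_l$ is the first $m$ rows of $W_1^\circ$.
- $\hat W_Q,\hat W_K,\hat W_V$ are the first $d$ rows of $W_Q^\circ,W_K^\circ,W_V^\circ$, and $\hat W_O$ is the first $d$ columns of $W_O^\circ$. These belong to the first $d/\kappa$ heads.
- $\check W_V$ and $\check W_O$ are the remaining rows of $W_V^\circ$ and columns of $W_O^\circ$. Put $H=\check W_O\check W_V$.
- $P^{\rm att}\in\mathbb R^{m\times D'}$ stacks rows $d+1,\dots,m-2d$ of $W_Q^\circ$ on top of $\hat W_Q,\hat W_K,\hat W_V$.

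### B.1 The Non-Degeneracy Assumption

Put
$$K=\min\{\lceil18d/R\rceil,\ 2\lceil1440d^2/D\rceil\},\qquad S=2K+5.$$
If $p\le20d$ and $q\le18d$, then $\lfloor D'/(p+q)\rfloor\ge D/(80d)$. So Lemma 1 applies with this $K$.

We use $14\ell+7\le21\ell$ consecutive **stages** of $S$ blocks each. Since $K\le2+5760d^2/(D+Rd)$, they occupy at most
$$189\ell+241920\,\frac{d^2\ell}{D+Rd}$$
blocks. This is at most $L$ when $C=250{,}000$.

**Assumption 1.** Every $W_1^\circ$ has full column rank. For every stage, consisting of blocks $l+1,\dots,l+S$:

- **(a)** $\bar E_l^\circ$ has full column rank. Blocks $l+4,\dots,l+K+3$ route it to $P_{l+S}$, and also to $W_{\rm out}^\circ$.
- **(b)** Take $P^{\rm att},H,\hat W_O$ from block $l+K+4$. Some product $G_0$ of matrices from the $K$ blocks in (a) gives $\Phi=G_0E_l^\circ$ with $P^{\rm att}\Phi=I_m$. Moreover, blocks $l+K+5,\dots,l+2K+4$ route $[\Phi,H\Phi_v,\hat W_O]$ to $P_{l+S}$, where $\Phi_v$ is the last $d$ columns of $\Phi$.

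The assumption does not involve the target's weights or the inputs.

**Lemma 2.** *Assumption 1 holds for almost every frozen model.*

*Proof.* The conditions are semialgebraic, hence measurable, so by Fubini's theorem we may fix groups of weights in turn. The rank conditions on $W_1^\circ$ and $\bar E_l^\circ$ hold almost everywhere. Then (a) follows from Lemma 1.

For (b), Lemma 1 gives $G_0$ for almost every choice of $E_l$, the first $K$ routing blocks, and $P^{\rm att}$. Fix these weights and $G_0$. Then $\Phi$ has full column rank, and $\check W_V$ and $W_O^\circ$ are still free. For almost every $\check W_V$, the matrix $\check W_V\Phi_v$ has full column rank. So $H\Phi_v$ ranges over all $D'\times d$ matrices as $\check W_O$ varies. Hence $[\Phi,H\Phi_v,\hat W_O]$ has full column rank $20d$ for almost every $W_O^\circ$. Apply Lemma 1 again. ∎

### B.2 Elementary Operations

Fix a frozen model satisfying Assumption 1, a length $n$, and a compact input set $\mathcal X$. A *feature* in $\mathbb R^p$ is a continuous map $\mathcal X\to(\mathbb R^p)^n$. All operations except $\operatorname{Attn}$ act on each position separately. Limits and inequalities of features are uniform over inputs and positions.

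- A feature $x$ in $\mathbb R^D$ is **reachable** at a point of the network if it is a limit of streams of adapted models at that point.
- A feature $\xi$ in $\mathbb R^{D'}$ is **anchored** there if there are reachable features $(\xi^\nu,\omega^\nu)$ and numbers $s_\nu\to\infty$ with $\xi^\nu\to\xi$ and $\omega^\nu/s_\nu\to1$.
- A feature $y$ in $\mathbb R^m$ is **writable** at block $l$ if there is a feature $\zeta$ such that $\zeta+E_l\operatorname{diag}(\tau)y$ is reachable after block $l$ for every $\tau\in\mathbb R^m$.
- A feature is **available** at block $l$ if it is a limit of writable features.

Reachable, anchored and available features are each closed under limits. Available features are also closed under scalar multiplication. By continuity, an adapted sublayer sends reachable features to reachable features.

A sublayer with gain zero is the identity. We skip every unmentioned sublayer in this way. Each sublayer is used for at most one operation, so ranks never add.

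**Lemma 3.** *Let $x$ be reachable before block $l$.*

- **(a)** *For all $v,\alpha\in\mathbb R^D$, the feature $x+v\,(\alpha^\top\mathrm N(x))^3$ is reachable after block $l$.*
- **(b)** *If $\alpha^\top x>0$ for some $\alpha$, then $x^\circ$ is anchored after block $l+1$.*

*Let $\xi$ be anchored before block $l$, and let $g>0$.*

- **(c)** *For all $G\in\mathcal L_l$, the feature $G\xi$ is anchored after block $l$.*
- **(d)** *The feature $\xi+gH\xi+\hat W_O\operatorname{Attn}(g\hat W_Q\xi,\,g\hat W_K\xi,\,g\hat W_V\xi)$ is anchored after block $l$.*
- **(e)** *The feature $\sigma(gP_l\xi)$ is available at block $l$.*
- **(f)** *The feature $gW_{\rm out}^\circ\xi$ is a limit of outputs of adapted models.*

*Proof.* We use the expansion $\sigma(t)=t/2+t^2/4+O(t^4)$.

(a) Take the rank-one adapters
$$\Delta W_1=\tfrac\eta\gamma(e_1-e_2)\alpha^\top,\qquad \Delta W_3=\tfrac\eta\gamma(e_1+e_2)\alpha^\top,\qquad \Delta W_2=2\eta^{-3}v(e_1+e_2)^\top,$$
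where $\gamma$ is the sublayer's gain. Put $u=\alpha^\top\mathrm N(x)$. As $\gamma\to0$, the hidden vector tends to $\eta u\,(\sigma(\eta u)e_1+\sigma(-\eta u)e_2)$. The increment to the stream is then $u^3v+O(\eta^2)$. Let $\eta\to0$.

(b) Apply (a) with $v=te_D$. By compactness, $\alpha^\top\mathrm N(x)$ is bounded below by a positive constant. So as $t\to\infty$, the last coordinate is of order $t$ and the normalized stream tends to $e_D$. Apply (a) again with $\alpha=e_D$ and $v=t^2e_D$. The last coordinate becomes $t^2(1+o(1))$, and $x^\circ$ is unchanged.

For the remaining parts, let $x^\nu$ and $s_\nu$ witness that $\xi$ is anchored. Then $s_\nu\mathrm N(x^\nu)^\circ\to\xi$ and $\mathrm N(x^\nu)_D\to1$. Set the sublayer's gain to $\gamma=gs_\nu$. For a matrix $W$ that reads the stream and any vector $b$, a rank-one adapter can replace the last column of $W$ by $b/\gamma$. This gives
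$$(W+\Delta W)\,\gamma\,\mathrm N(x^\nu)\ \longrightarrow\ gW^\circ\xi+b. \tag{2}$$
If we do this for every matrix of a sublayer that reads the stream, the increment to the stream converges. The last coordinate then changes by $O(1)$, so the resulting feature is again anchored.

(c) In (2), take $b=0$ for $W_1$ and $b=2a/g$ for $W_3$. As $g\to0$, the hidden vector tends to $\operatorname{diag}(a)W_1^\circ\xi$. This gives the first type of matrix in $\mathcal L_l$.

For the second type, use the full column rank of $W_1^\circ$ to choose $\Delta'$ of rank at most $R$ with $\Delta'^\circ W_1^\circ=\Delta$. Take $a=\eta\mathbf 1$ and $\Delta W_2=\Delta'/\eta$. We obtain $(I+\Delta+O(\eta))\xi$. Let $\eta\to0$.

(d) Choose a unit vector $w\in\mathbb R^\kappa$ outside the proper subspaces $\ker(\Theta_i-\Theta_j)$, for $i<j\le n$. In (2), give each head after the first $d/\kappa$ the query and key bias $\Lambda w$. Set all other biases to zero.

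The scores of these heads are $\Lambda^2\langle\Theta_iw,\Theta_jw\rangle+O(\Lambda)$. The inner product equals $1$ for $j=i$ and is smaller otherwise. As $\Lambda\to\infty$, these heads attend only to their own position, and together they contribute $gH\xi$.

(e) Use (2) with $b=0$ for $W_1$. Take $\Delta W_3=\gamma^{-1}(\tau,0)e_D^\top$ and $\Delta W_2=0$. The new stream is exactly $\zeta^\nu+E_l\operatorname{diag}(\tau)y^\nu$. Here $\zeta^\nu$ is the stream for $\tau=0$, and $y^\nu$ is $\mathrm N(x^\nu)_D$ times the first $m$ outputs of $\sigma$. Neither depends on $\tau$. Thus $y^\nu$ is writable, and $y^\nu\to\sigma(gP_l\xi)$.

(f) Skip the remaining blocks and apply (2) to $W_{\rm out}$. ∎

### B.3 One Stage

**Lemma 4.** *Let blocks $l+1,\dots,l+S$ form a stage with $l>0$. Let $y$ be available at block $l$, with $\lambda^\top y>0$ for some $\lambda\in\mathbb R^m$. The following hold for every matrix $M$ of the appropriate size.*

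1. *With $u=(\lambda^\top y/\|E_ly\|)^3$, the feature $\sigma(M(y,u))$ is available at block $l+S$.*
2. *Write $y=(y_0,q,k,v)$ with $q,k,v$ in $\mathbb R^d$. If $\lambda$ is supported on the coordinates of $y_0$, then $\sigma(M(y_0,\operatorname{Attn}(q,k,v)))$ is available at block $l+S$.*
3. *The feature $My$ is a limit of outputs of adapted models.*

*Also, $\sigma(M(1,X))$ is available at block $S$. All these availability statements remain true with $\sigma$ removed.*

*Proof.* Each conclusion depends continuously on $y$, and $\lambda^\top y>0$ is an open condition. So we may assume that $y$ is writable, with associated feature $\zeta$. Below, $T\to\infty$, while $\zeta$ and all routing matrices stay fixed.

*Parts 1 and 3.* Start from the reachable stream $x=\zeta+TE_ly$. Then $\mathrm N(x)\to E_ly/\|E_ly\|$. Choose $\alpha$ with $\alpha^\top\bar E_l=[\lambda^\top,0]$. Apply Lemma 3(a) in block $l+1$, taking its vector $v$ to be $T$ times the last column of $\bar E_l$. The new stream satisfies
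$$x'=T\bar E_l(y,u)+o(T),\qquad \alpha^\top x'=\alpha^\top\zeta+T\lambda^\top y>0$$
for large $T$. By Lemma 3(b), $x'^\circ$ is anchored after block $l+3$.

By Assumption 1(a) and Lemma 3(c), we may apply a product $G$ with $P_{l+S}G\bar E_l^\circ=M$. Lemma 3(e) with $g=1/T$ makes $\sigma(M(y,u)+o(1))$ available. This proves part 1. For part 3, choose $G$ with $W_{\rm out}^\circ G\bar E_l^\circ=[M,0]$ and use Lemma 3(f).

*Part 2.* Start from $x=\zeta+E_l(Ty_0,Tq,Tk,T^2v)$. If $\alpha^\top E_l=\lambda^\top$, then $\alpha^\top x>0$ for large $T$. Anchor $x^\circ$ and apply $G_0$ from Assumption 1(b). We obtain the anchored feature
$$\xi=\Phi\,(Ty_0,Tq,Tk,T^2v)+O(1).$$
Apply Lemma 3(d) with $g=1/T$. Since $P^{\rm att}\Phi=I$, the queries, keys and values are $q+o(1)$, $k+o(1)$ and $Tv+o(1)$. Also $gH\xi=TH\Phi_vv+O(1)$. The new anchored feature is therefore
$$[\Phi,\ H\Phi_v,\ \hat W_O]\,\big(Ty_0,\ Tq,\ Tk,\ T^2v,\ Tv,\ T\operatorname{Attn}(q,k,v)\big)+o(T).$$
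Write $M=[M_0,M_1]$. By Assumption 1(b), apply a product $G$ with
$$P_{l+S}\,G\,[\Phi,H\Phi_v,\hat W_O]=[M_0,0,0,0,0,M_1].$$
This identity is exact, so it removes the term of order $T^2$. Lemma 3(e) with $g=1/T$ finishes the proof.

*The first stage.* The input stream is $\bar E_0(1,X,0)$, and its first coordinate is positive. Anchor it, route it with the matrix $[M,0]$, and apply Lemma 3(e) with $g=1$.

*Removing $\sigma$.* Replace $M$ by $\eta M$, multiply the feature by $2/\eta$, and let $\eta\to0$. ∎

### B.4 Simulating the Target

*Proof of Theorem 3.* Say that a feature $z$ is **computed** after stage $j$ if $(1,z)$ is a limit of features $M_\nu y_\nu$, with each $y_\nu$ available at block $jS$. Affine images of computed features are computed. By Lemma 4, $X$ is computed after stage 1.

Let $z$ be computed after stage $j$. For large $\nu$, the first coordinate of $M_\nu y_\nu$ is positive. So Lemma 4, part 1, applies with $\lambda^\top$ the first row of $M_\nu$. Passing to the limit gives:

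$(\ast)$ For every $M$ with $m$ rows, both $\sigma(M(1,z))$ and $M(1,z)$ are available at block $(j+1)S$.

This yields three moves from a computed feature $z$.

**Move A (one stage).** Let $u_0,u_1,u_2,u_3$ be affine in $z$, with $1+\dim u_0+\dim u_1+4\dim u_2\le m$. Then we can compute $(u_0,\sigma(u_1),u_2\odot u_3)$.

Indeed, $(\ast)$ supplies $\sigma(1)$, $\sigma(\eta u_0)$, $\sigma(u_1)$, and the four features $\sigma(\pm\eta u_2\pm\eta u_3)$. Now use $2\sigma(\eta a)/\eta\to a$ and
$$\frac{\sigma(\eta a+\eta b)+\sigma(-\eta a-\eta b)-\sigma(\eta a-\eta b)-\sigma(-\eta a+\eta b)}{2\eta^2}\ \to\ ab.$$

**Move B (two stages).** For $z$ in $\mathbb R^d$, we can compute $(z,(\bar\varepsilon+\|z\|^2)^{-3/2})$.

Put $E=E_{(j+1)S}$. By $(\ast)$, the feature $y=(E^\top E)^{-1/2}(\sqrt{\bar\varepsilon},z,0)$ is available. It satisfies $\|Ey\|^2=\bar\varepsilon+\|z\|^2$, and $\lambda^\top y=1$ for a suitable $\lambda$. Apply Lemma 4, part 1, without $\sigma$.

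**Move C (two stages).** From a computed $(z,q,k,v)$ in $\mathbb R^{4d}$, we can compute $(z,\operatorname{Attn}(q,k,v))$.

By $(\ast)$, the feature $(1,z,0,q,k,v)$ is available. Apply Lemma 4, part 2, without $\sigma$.

Now let $z$ be the target's stream, and write $\bar{\mathrm N}$ for the target's normalization.

- *Normalization takes five stages.* Move B gives $u=(\bar\varepsilon+\|z\|^2)^{-3/2}$. Three uses of Move A, each retaining $z$ and the scalars still needed, give in turn $s=\bar\varepsilon+\|z\|^2$, then $su$, then $(su)z=\bar{\mathrm N}(z)$.
- *An attention sublayer takes seven stages.* Normalize, form the queries, keys and values linearly, and apply Move C. The updated stream is a linear image of the result.
- *A feedforward sublayer takes seven stages.* Normalize and put $h=\bar{\mathrm N}(z)$. Move A gives $(z,\bar W_3h,\sigma(\bar W_1h))$. Another use gives $(z,\sigma(\bar W_1h)\odot\bar W_3h)$. The latter needs at most $1+d+16d\le m$ coordinates.

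So the target's blocks take $14\ell$ stages, and its final normalization takes five more. Thus $\bar f(X)$ is computed after stage $14\ell+6$. By Lemma 4, part 3, one more stage makes it a limit of outputs of adapted models. The only condition on $f_0$ was Assumption 1, which holds almost everywhere by Lemma 2. ∎

## C Proofs for the Lower Bound

Throughout this section, inputs are single tokens and we use only the first output coordinate. Let $\omega$ denote the vector of all target weights.

### C.1 Independent Signals in the Target

For $t\le\ell$ and $j,k\le d'$, consider the feedforward sublayer of target block $t$. Let $h_{tk}$ be coordinate $k+2$ of its normalized input $h$. Let $\delta_{tj}$ be the derivative of the output with respect to coordinate $j$ of $\bar W_3h$. These $2d'\ell$ functions are analytic in $(\omega,X)$. For the matrix $\bar W_3$ of block $t$,
$$\frac{\partial\bar f}{\partial(\bar W_3)_{j,k+2}}=\delta_{tj}\,h_{tk}. \tag{3}$$
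Let $\Sigma(\omega,X)$ be the list of all the values $\delta_{tj}$ and $h_{tk}$.

**Lemma 5.** *For every $n_0$, there are inputs $X^1,\dots,X^{n_0}\in(-1,1)^d$ with the following property. For all $\omega$ outside a meagre set, the entries of $\Sigma(\omega,X^1),\dots,\Sigma(\omega,X^{n_0})$ are jointly algebraically independent over $\mathbb Q$.*

*Proof.* Choose reals $a_{tj},b_{tk}$ that are jointly linearly independent over $\mathbb Q$. Define a target $\omega(\eta)$ whose first output row is $e_2^\top$, and whose block $t$ has the following feedforward weights. All other weights are zero.

| Neuron | Row of $\bar W_1$ | Row of $\bar W_3$ | Column of $\bar W_2$ |
|---|---|---|---|
| $j\le d'$ | $a_{tj}e_1^\top$ | $0$ | $\eta e_2$ |
| $d'+k$, for $k\le d'$ | $b_{tk}e_1^\top$ | $e_1^\top$ | $\eta e_{k+2}$ |

Use the input $(x,0,\eta x_1,\dots,\eta x_{d'},0,\dots,0)$, which is possible since $d'+2\le d$. Put $\rho=\sqrt{\bar\varepsilon+x^2}$ and $u=x/\rho$. Every stream is $xe_1+O(\eta)$, and every block has Jacobian $I+O(\eta)$. Hence, as $\eta\to0$,
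$$\frac{\delta_{tj}}\eta\to\frac{\sigma(a_{tj}u)}\rho,\qquad \frac{h_{tk}}\eta\to\frac1\rho\Big(x_k+u\sum_{t'<t}\sigma(b_{t'k}u)\Big). \tag{4}$$

Distinct monomials in the functions $e^{-a_{tj}u}$ and $e^{-b_{tk}u}$ are exponentials with distinct rates. They are therefore linearly independent over $\mathbb R(u)$. Since $e^{-cu}=cu/\sigma(cu)-1$, the functions $\sigma(a_{tj}u)$ and $\sigma(b_{tk}u)$ are algebraically independent over $\mathbb R(u)$. They remain so over the algebraic extension $\mathbb R(u,\rho)$, and after adjoining the free variables $x_k$.

Over $\mathbb R(u,\rho)$, the limits in (4) are an invertible linear transformation of the $\sigma(a_{tj}u)$, the $x_k$, and the $\sigma(b_{tk}u)$ with $t<\ell$. So the limits are algebraically independent over $\mathbb R$. The same holds for $n_0$ copies in disjoint variables, because a product of Zariski dense sets is Zariski dense.

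Suppose that a nonzero polynomial vanished identically on $(\Sigma(\omega,X^i))_{i\le n_0}$, as a function of $\omega,X^1,\dots,X^{n_0}$. By (4), its lowest-degree homogeneous part would vanish on these limits, which is impossible. So each nonzero rational polynomial defines a nonzero analytic function of $(\omega,X^1,\dots,X^{n_0})$.

There are countably many such polynomials. Choose a point where none of these functions vanishes, and fix its inputs $X^i$. Each polynomial is now a nonzero analytic function of $\omega$, so its zero set is nowhere dense. ∎

### C.2 Passing to Limits

"Definable" means definable, with real parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- **(O1)** A definable set with empty interior is null.
- **(O2)** A definable family of nonempty sets has a definable choice function.
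- **(O3)** Let $U$ be an open box. Given a definable map on $U\times(0,t_0)$ and a finite definable partition of this set, there are an open box $U'\subset U$ and $t_1>0$ such that $U'\times(0,t_1)$ lies in one part and the map is $C^1$ there. This follows from $C^1$ cell decomposition.

**Lemma 6.** *Let $\mathcal F$ and $\bar{\mathcal F}$ be definable $C^1$ maps from Euclidean spaces to $\mathbb R^{n_0}$. Suppose that $\bar{\mathcal F}$ maps a nonempty open set into the closure of the image of $\mathcal F$. Then for a non-meagre set of $\omega$, there are points $\theta_\nu$ and matrices $\beta_\nu$ such that the Jacobians satisfy $\mathcal F'(\theta_\nu)\beta_\nu\to\bar{\mathcal F}'(\omega)$.*

*Proof.* By (O2) and (O3), there is a definable $C^1$ map $\theta(\omega,t)$ on some $U\times(0,t_0)$ such that
$$e(\omega,t)=\mathcal F(\theta(\omega,t))-\bar{\mathcal F}(\omega)\quad\text{satisfies}\quad\|e(\omega,t)\|<t.$$
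Let $U_\nu$ be the set of $\omega\in U$ for which, at some $t$, all entries of $\partial_\omega e$ lie in $(-1/\nu,1/\nu)$. This set is open.

It is also dense. In any sub-box, (O3) gives a set $U'\times(0,t_1)$ on which each entry is always at least $1/\nu$, always at most $-1/\nu$, or always in between. The first two cases contradict $\|e\|<t$ as $t\to0$, by the mean value theorem.

By Baire's theorem, $\bigcap_\nu U_\nu$ is non-meagre. For $\omega$ in this intersection, take $\theta_\nu=\theta(\omega,t)$ and $\beta_\nu=\partial_\omega\theta(\omega,t)$ at a value of $t$ witnessing $\omega\in U_\nu$. ∎

Let ${}^*\mathbb R$ be the ordered field of real sequences modulo a nonprincipal ultrafilter. An element is *finite* if it is bounded by a real number. A finite element has a standard part $\operatorname{st}$, which equals the limit for a convergent sequence. For a subfield $\mathbb K\subset{}^*\mathbb R$, the standard parts of its finite elements form a subfield $\operatorname{st}\mathbb K\subset\mathbb R$.

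**Lemma 7.** *Let $\mathbb K\subset\mathbb K'$ be subfields of ${}^*\mathbb R$.*

1. *Finite elements of ${}^*\mathbb R$ whose standard parts are linearly independent over $\operatorname{st}\mathbb K$ are linearly independent over $\mathbb K$.*
2. *We have $\operatorname{trdeg}(\operatorname{st}\mathbb K'/\operatorname{st}\mathbb K)\le\operatorname{trdeg}(\mathbb K'/\mathbb K)$.*

*Proof.* Divide a nontrivial linear relation by a coefficient of largest absolute value, and take standard parts. This gives a nontrivial relation over $\operatorname{st}\mathbb K$, proving part 1. For part 2, lift algebraically independent elements of $\operatorname{st}\mathbb K'$ to $\mathbb K'$, and apply part 1 to their monomials. ∎

### C.3 Comparing Derivatives

*Proof of Theorem 4.* Fix the frozen weights. Write each adapter as $BA$ with inner dimension $R$. Let $\theta\in\mathbb R^Q$ collect all factor entries and the $V$ further scalars.

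**Derivatives of the adapted model.** On a single token, each adapter is applied once, to some vector $h$. Let $\delta$ be the gradient of the output with respect to $BAh$. Then
$$\frac{\partial f}{\partial B_{jr}}=(Ah)_r\,\delta_j,\qquad \frac{\partial f}{\partial A_{rj}}=(B^\top\delta)_r\,h_j .$$
There are $7L+1\le8L$ matrices, each with at most $5D$ rows and columns in total. Define two lists of numbers at $(\theta,X)$.

- $\mathcal Y$ contains all entries of the vectors $Ah$ and $B^\top\delta$. It has at most $16RL$ entries.
- $\mathcal G$ contains all entries of the vectors $h$ and $\delta$, and the derivatives with respect to the $V$ further scalars. It has at most $40DL+V$ entries.

Every partial derivative of $f$ is an entry of $\mathcal G$, possibly multiplied by an entry of $\mathcal Y$.

**Reduction to one target.** Put $\Pi=d'^2\ell$ and $n_0=\Pi Q+1$, and take the inputs from Lemma 5. Let $\mathcal F(\theta)$ and $\bar{\mathcal F}(\omega)$ list the adapted and target outputs on them. Both maps are analytic and definable.

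Every target that can be approximated arbitrarily well on these inputs lies in the definable set
$$\{\omega:\ \bar{\mathcal F}(\omega)\in\overline{\mathcal F(\mathbb R^Q)}\}.$$
Suppose that this set is not null. By (O1) it has an interior point. So some $\omega$ satisfies the conclusions of both Lemma 5 and Lemma 6.

Keep only the $\Pi$ columns of $\beta_\nu$ that correspond to the derivatives (3). These sequences define a matrix $\beta\in{}^*\mathbb R^{Q\times\Pi}$. Likewise, the lists at $(\theta_\nu,X^i)$ define lists $\mathcal Y_i$ and $\mathcal G_i$ in ${}^*\mathbb R$. By Lemma 6 and the description of the derivatives above:

$(\dagger)$ For each $i$, every product $\delta_{tj}h_{tk}$ at $(\omega,X^i)$ is the standard part of an element in the span of $\mathcal G_i$ over the field $\mathbb Q(\beta,\mathcal Y_i)$.

**Counting.** Let $\Bbbk_0=\operatorname{st}\mathbb Q(\beta)$. By Lemma 7, its transcendence degree over $\mathbb Q$ is at most $\Pi Q$. The entries of the $n_0$ lists $\Sigma(\omega,X^i)$ are algebraically independent over $\mathbb Q$. So after deleting at most $\Pi Q$ entries, the rest are algebraically independent over $\Bbbk_0$. Since $n_0>\Pi Q$, some list loses no entry. Fix its index $i$.

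Let $\mathbb K=\mathbb Q(\beta,\mathcal Y_i)$ and $\Bbbk_1=\operatorname{st}\mathbb K$. By Lemma 7, $\operatorname{trdeg}(\Bbbk_1/\Bbbk_0)\le16RL$. So after deleting at most $16RL$ entries of $\Sigma(\omega,X^i)$, the rest are algebraically independent over $\Bbbk_1$.

Each deleted entry occurs in $d'$ of the products $\delta_{tj}h_{tk}$. At least $\Pi-16RLd'$ products remain. They are distinct monomials in algebraically independent elements, hence linearly independent over $\Bbbk_1$.

By $(\dagger)$ and Lemma 7, they lift to $\mathbb K$-linearly independent elements of the $\mathbb K$-span of $\mathcal G_i$. Therefore
$$d'^2\ell-16RLd'\le40DL+V,$$
which contradicts (1).

Finally, suppose that $V\le2L+1\le DL$ and $400L(D+Rd)\le d^2\ell$. Since $d/3\le d'\le d/2$,
$$d'^2\ell\ \ge\ \frac{d^2\ell}{9}\ >\ 41L(D+Rd)\ \ge\ 16RLd'+40DL+V,$$
so (1) holds. ∎
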